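\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\T}{^{\top}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\textbf{Replay geometry, echoes, and the logarithmic cost of retention in deep linear networks}}
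\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of what a hierarchical network already knows must be replayed while it learns something new? We answer this for deep linear networks in which every level is plastic and $r$ new items pair novel inputs with familiar outcomes. In a balanced network, a conservation law attaches an explicit matrix, the replay Gramian, to the new items, and a replay set can protect old outputs if and only if it captures this matrix. Exact retention generically requires replay of all $k$ learned modes. Approximate retention using randomly placed stored memories still requires a number of them nearly linear in $k$. Self-generated patterns remove the dependence on $k$. An \emph{echo} is the input that the network infers as the cause of a new outcome under a Gaussian prior. If the strengths of the learned modes span a ratio $\kappa$, then, to leading order for large $\kappa$ and small $\eps$,
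\[
\frac{r}{\pi^2}\,\log\kappa\,\log\frac1\eps
\]
echoes keep the total error below $\eps$ during gradual learning, at every depth $L\ge2$. In the worst case no choice of patterns, labels, loss or schedule does better, even in the constant. With a fixed rehearsal objective, asymptotically four times as many echoes suffice. A bound independent of the size of the network also holds without balance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Interleaving old experience with new is the classical protection against catastrophic interference \citep{mccloskey1989}, and it is the role that complementary learning systems theory gives to hippocampal replay \citep{mcclelland1995}. Taken literally, this protection becomes more expensive the more the learner knows. \citet{mcclelland2020} examined the difficulty in deep linear networks and found in simulations that replay can be concentrated on a selection of old items. This leaves a basic question: \emph{what is the smallest set of patterns whose replay lets a fully plastic hierarchy learn a new item and retain everything else?}

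Three lines of work bear on it. Algorithms replay old items that are similar to, or most disturbed by, the new one \citep{aljundi2019,saxena2022}, or replace stored items with generated ones \citep{robins1995,shin2017,ji2020,yin2020}. General theory shows that continual learning can require large memory over rich families of tasks \citep{knoblauch2020,chen2022}. Closest to the present work, \citet{bindra2026} isolated a form of forgetting caused by depth alone. Their type-B items pair a novel input with a familiar outcome. A one-layer network learns such an item without interference, but in a deep network gradient flow also moves the shared upper weights. They computed this interference for a single mode and gave a sufficient cross-moment condition for partial replay to be safe. Their guarantee for all old items uses a replay set that spans every mode touched by the new outcome, and a generic outcome touches them all.

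We show that this requirement cannot be relaxed for exact retention, and we determine how far it can be relaxed for approximate retention. There are four results.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{A necessary condition for every replay protocol} (\cref{thm:necessary,cor:stored}). The error is bounded below by the part of the replay Gramian that the replay set misses, which we call its deficit. Small subsets of randomly placed stored memories have a large deficit, however they are selected.
\item \textbf{The converse} (\cref{thm:gradual}). Under gradual learning, every replay set with a small deficit is safe throughout training.
\item \textbf{The replay complexity} (\cref{thm:complexity,cor:stream}). The worst-case number of patterns needed is $r\pi^{-2}\log\kappa\log(1/\eps)$ to leading order. It is attained by echoes, which require no old data.
\item \textbf{Fixed objectives and unbalanced networks} (\cref{thm:fixed}). Echoes also work with the standard rehearsal objective. For unbalanced weights, a number of patterns polynomial in $1/\eps$ and independent of all widths suffices.
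\end{enumerate}
All results concern the full nonlinear weight dynamics, and the new associations may be as strong as the old ones. \Cref{tab:summary} lists their scope. Proofs not given in the main text are in the Supplementary Information (SI).

\begin{table}[!htbp]
\centering\footnotesize
\caption{Results and their scope. A0: linear network under gradient flow; A1: balanced; A2: type-B items (\cref{sec:setting}).}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Result & Scope & Kind of statement\\
\midrule
\Cref{thm:necessary}, deficit & A0--A2; every protocol & exact invariant; lower bound\\
\Cref{cor:stored}, stored memories & A0--A2; isotropic old inputs & lower bound, high probability\\
\Cref{thm:gradual}, gradual learning & A0--A2 & upper bound, uniform in time\\
\Cref{thm:complexity}, replay complexity & A0--A2; worst case & matching leading terms\\
\Cref{thm:fixed}, fixed objective & A0--A2 for (a); no balance for (b) & upper bound at convergence\\
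\bottomrule
\end{tabular}
\end{table}

\section{Setting and replay geometry}
\label{sec:setting}

\paragraph{Network}
The network has weights $W_l\in\R^{n_l\times n_{l-1}}$, $l=1,\dots,L$, with $L\ge2$. Products are written $W_{b:a}:=W_b\cdots W_a$, and empty products are the identity. The input--output map is $A:=W_{L:1}$, with value $A_0$ before new learning. The symbol $\norm{\cdot}$ denotes the Euclidean or operator norm, $\norm{\cdot}_F$ is the Frobenius norm, and logarithms are natural.

\paragraph{Assumptions}
\begin{itemize}[leftmargin=2.2em,itemsep=0pt]
\item[A0] The network is linear and bias-free, and all levels follow gradient flow at a common rate.
\item[A1] The initial weights are balanced, $W_{l+1}\T W_{l+1}=W_lW_l\T$. The map $A_0$ has compact singular value decomposition $USV\T$ of rank $k$, with singular values $s_i\in[1,\kappa]$, where $\kappa\ge2$.
\item[A2] There are $r$ new items of type B. Their inputs are the orthonormal columns of $X$, with $V\T X=0$. Their targets are the columns of $UY$, where $Y\in\R^{k\times r}$ and $\norm{Y}\le\kappa$.
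\end{itemize}
Balance is the usual idealisation of training from small weights \citep{arora2018,du2018}. The bound $s_i\ge1$ only fixes the unit of output. Of the four pure novelty types of \citet{bindra2026}, type B is the one for which learning without forgetting is possible under A0--A1. A new response to a familiar input contradicts old outputs, and adding a novel outcome would require a larger rank, which the flow cannot produce (SI \cref{lem:balanced}).

\paragraph{Error}
The map that fits the new items and changes nothing else is $A_*:=A_0+UYX\T$. We measure
\[
\err:=\norm{A-A_*}_F .
\]
Thus $\err^2$ is the misfit on the new items plus the interference summed over an orthonormal basis of all other inputs. Because it is a sum, it does not become small merely because $k$ is large.

\begin{definition}[Replay protocol]\label{def:protocol}
A \emph{protocol with patterns} $\xi_1,\dots,\xi_m\in\R^{n_0}$ is an evolution
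\begin{equation}\label{eq:flow}
\dot W_l=-W_{L:l+1}\T\,G(t)\,W_{l-1:1}\T ,
\end{equation}
where $G$ is locally integrable and its rows lie in the span of the new inputs and the patterns. Its \emph{replay space} is $\cR:=\spn\{V\T\xi_j\}\subseteq\R^k$, and $Q$ is the orthogonal projector onto $\cR^\perp$.
\end{definition}

This covers gradient flow on any differentiable loss evaluated at the new inputs and the patterns. The labels, weights and order of presentation may be arbitrary and may adapt to the state of the network.

\paragraph{Echoes and the replay Gramian}
The \emph{echo} of an outcome $y$ at precision $\theta>0$ is
\[
\operatorname*{arg\,min}_z\ \norm{y-A_0z}^2+\theta\norm{z}^2 .
\]
It is obtained by clamping the output and relaxing the input under a Gaussian prior. The echoes of the $r$ new outcomes are the columns of $VZ_\theta$, where
\[
Z_\theta:=S(S^2+\theta)^{-1}Y .
\]
We also write $\Phi_\theta:=Y\T(S^2+\theta)^{-1}Y$. Depth enters through the measure
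\begin{equation}\label{eq:omega}
d\omega(\theta):=\frac{\sin(\pi/L)}{\pi}\,\theta^{1/L-1}d\theta,\qquad\text{for which}\qquad\int_0^\infty\frac{d\omega(\theta)}{u+\theta}=u^{1/L-1}.
\end{equation}

\begin{definition}[Replay Gramian and deficit]\label{def:gramian}
The \emph{replay Gramian} of the new items and the \emph{deficit} of a replay space are
\[
\Gamma:=\int_0^\infty Z_\theta(I+\Phi_\theta)^{-1}Z_\theta\T\,d\omega(\theta),\qquad\delta(\cR):=\norm{Q\Gamma Q}.
\]
\end{definition}

Both can be computed before learning begins.

\section{What replay must contain}
\label{sec:necessary}

\subsection{A conservation law for the directions that are not replayed}

\begin{theorem}[The deficit bounds the error]\label{thm:necessary}
Assume A0--A2 and consider any protocol.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (Invariant.) At all times $QV\T(A\T A)^{1/L}VQ=QS^{2/L}Q$. The desired map satisfies $V\T(A_*\T A_*)^{1/L}V=S^{2/L}-\Gamma$.
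\item[(b)] (Lower bound.) At all times $\err\ge\frac13\min\{1,\delta(\cR)\}$.
\item[(c)] (Exact retention.) If the $s_i$ are distinct, then $\delta(\cR)=0$ if and only if $\cR$ contains the $i$th coordinate vector for every nonzero row $i$ of $Y$. In particular, if $Y$ has no zero row, then $\err\to0$ requires $m\ge k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The columns of $VQ$ are orthogonal to every presented input. Hence $GVQ=0$, and $W_1VQ$ is constant. Balance gives $W_1\T W_1=(A\T A)^{1/L}$ (SI \cref{lem:balanced}), which proves the first identity. By \cref{eq:omega}, $(A\T A)^{1/L}=\int A\T(AA\T+\theta)^{-1}A\,d\omega$. For $A=A_*$, the Woodbury identity gives the $V$-block of the integrand as
\[
S(S^2+YY\T+\theta)^{-1}S=S^2(S^2+\theta)^{-1}-Z_\theta(I+\Phi_\theta)^{-1}Z_\theta\T .
\]
Integration proves the second identity.

(b) We may assume $\err\le\frac12$. Since $A$ has rank at most $k$, all its nonzero singular values are then at least $\frac12$. The function $|x|^{2/L}$ is $2$-Lipschitz on $\{0\}\cup\{|x|\ge\frac12\}$. Part (a) and SI \cref{lem:lipschitz} give
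\[
\delta(\cR)\le\norm{(A\T A)^{1/L}-(A_*\T A_*)^{1/L}}_F\le2\sqrt2\,\err .
\]

(c) The deficit vanishes exactly when $q\T Z_\theta=\sum_iq_is_iY_{i,:}/(s_i^2+\theta)$ is zero for all $\theta>0$ and all $q\perp\cR$. The poles are distinct, so this means $q_iY_{i,:}=0$ for every $i$.
\end{proof}

The first level cannot change on an input direction that is never presented. Yet the balanced network that computes $A_*$ has different first-level weights on the old inputs, and $\Gamma$ measures the difference. Replay must give the first level access to the directions in which it has to move.

\subsection{Stored memories make an inefficient replay set}

\begin{corollary}[Replay of stored memories]\label{cor:stored}
Assume A0--A2, and let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma$. Then $\gamma_1\ge\norm{Y}^2/(4\kappa^4)$. Fix any $j$ patterns, $0\le j<k$, and draw $N_o$ old inputs independently and uniformly from the unit sphere of $\spn V$. Suppose $1\le m\le N_o$ and
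\[
m\log(5N_o/m)\le(k-j)/10 .
\]
With probability at least $1-e^{-(k-j)/10}$, every protocol that uses the fixed patterns and any $m$ of the old inputs has $\err\ge\frac13\min\{1,\gamma_{j+1}/2\}$ at all times.
\end{corollary}

The subset may be chosen with full knowledge of the network and the new items, so the bound includes selection by similarity. For example, with $j=0$ and $N_o=k$, every selection of up to $k/60$ memories leaves an error bounded below independently of $k$. With polynomially many stored memories, at least order $k/\log k$ of them are needed. The fixed patterns allow for a few special memories, such as an old cue for the same outcome.

\section{How little replay is enough}
\label{sec:sufficient}

\subsection{Gradual learning}

Given a replay space $\cR$, let $\xi_1,\dots,\xi_m$ be an orthonormal basis of $V\cR$. The \emph{gradual protocol} of duration $T$ is gradient flow on
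\begin{equation}\label{eq:gradual}
\tfrac12\norm{AX-(t/T)\,UY}_F^2+\tfrac12\sum_j\norm{A\xi_j-A_0\xi_j}^2,\qquad0\le t\le T .
\end{equation}
The new targets are raised linearly, and each pattern is rehearsed with the response it had before learning.

\begin{theorem}[Safe replay sets]\label{thm:gradual}
There is an absolute constant $c$ with the following property. Assume A0--A2, let $\Lambda:=(Lr\kappa)^c$, and let $0<\eps\le1$ and $T\ge\Lambda/\eps$. The gradual protocol satisfies
\[
\sup_{0\le t\le T}\norm{A(t)-A_0-(t/T)\,UYX\T}_F\le\eps
\]
in each of the following cases.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (Small deficit.) $\delta(\cR)\le(\eps/\Lambda)^2$.
\item[(b)] (Echoes.) $\cR$ is spanned by the columns of $Z_{\theta_1},\dots,Z_{\theta_n}$, where
\[
n=\big\lceil\pi^{-2}\log(120\kappa)\log(\Lambda/\eps)\big\rceil
\]
and the precisions $\theta_j$ are the nodes of SI \cref{lem:quadrature}. They depend only on $n$, $L$ and $\kappa$.
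\end{enumerate}
\end{theorem}

Part (a) and \cref{thm:necessary}b characterise safe replay. For fixed $L$, $r$ and $\kappa$, and uniformly in $k$, a sequence of replay sets permits vanishing error if and only if its deficits tend to zero. The protection holds during learning as well as at its end, and the duration $T$ does not depend on $k$.

The reason for (b) is that the error signal which would hold all old outputs exactly fixed is an integral over $\theta$ of terms supported on the new inputs and their echoes. A finite set of echoes acts as a quadrature rule for this integral, and the best rules converge exponentially. The main step of the proof shows that the nonlinear dynamics amplify the quadrature error by no more than a polynomial in $L$, $r$ and $\kappa$ (SI \cref{prop:tracking}).

\subsection{The replay complexity}

Let $m^*(L,r,\kappa,\eps)$ be the least $m$ such that, for every $k$ and every network and set of items satisfying A0--A2, some protocol with at most $m$ patterns reaches $\err\le\eps$.

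\begin{theorem}[Replay complexity]\label{thm:complexity}
For $L\ge2$, $r\ge1$, $\kappa\ge2$ and $0<\eps\le1$,
\[
r\left\lfloor\frac{\log\kappa}{\pi^2}\,\log\frac{1}{3L\eps\log\kappa}\right\rfloor
\ \le\ m^*\ \le\
r\left\lceil\frac{\log(120\kappa)}{\pi^2}\,\log\frac{(Lr\kappa)^c}{\eps}\right\rceil .
\]
Consequently, if $\kappa\to\infty$ and $\log(1/\eps)/\log(Lr\kappa)\to\infty$, then
\[
m^*=(1+o(1))\,\frac{r}{\pi^2}\,\log\kappa\,\log\frac1\eps .
\]
\end{theorem}

The cost of retention is set by the range of strengths of the old knowledge and does not grow with its amount at a fixed range. A one-layer network needs no replay for these items. The second level introduces the whole leading-order cost, and further levels do not change it. If the spectrum follows a power law, so that $\kappa$ is polynomial in $k$, then one item needs $O(\log^2k)$ echoes at fixed depth and tolerance.

The items can also be learned one after another, with a buffer that is discarded after each item.

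\begin{corollary}[Streams]\label{cor:stream}
Assume A0--A2 and $0<\eps\le\frac12$. Present the $r$ items one at a time, each under the gradual protocol with $O(\log\kappa\,\log(Lr\kappa/\eps))$ echoes generated by the current network. The precisions and durations can be chosen so that the final error is at most $\eps$. No earlier item is stored.
\end{corollary}

\subsection{Fixed objectives and unbalanced networks}

The rehearsal objective of \citet{bindra2026} presents the full targets from the start:
\begin{equation}\label{eq:fixed}
J=\tfrac12\norm{(A-A_*)X}_F^2+\tfrac\lambda2\sum_j\norm{A\xi_j-A_0\xi_j}^2 .
\end{equation}
We again take the patterns to be orthonormal.

\begin{theorem}[Fixed objective]\label{thm:fixed}
Assume A0, $\kappa\ge2$ and $\lambda\ge16r\kappa^2$. There is $C=C(L,r,\kappa,\lambda)$ such that, for every $0<\eps\le1$, gradient flow on $J$ converges to weights with $\err\le\eps$ in each of the following cases.
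\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item[(a)] (Balanced weights.) A1--A2 hold, and the patterns form a basis of the span of the echoes at
\[
n=\big\lceil4\pi^{-2}\log(4\kappa)\log(C/\eps)\big\rceil
\]
suitable precisions, which depend only on $n$ and $\kappa$.
\item[(b)] (Arbitrary weights.) The initial weights satisfy $\norm{W_l}\le\kappa$, the columns of $X$ are orthonormal, and $A_0(I-XX\T)A_0\T\succeq I$. The goal is $A_*=A_0+YX\T$ with $Y\in\R^{n_L\times r}$ and $\norm{Y}\le\kappa$. The patterns are those constructed in SI \cref{sec:proof-fixed}, and there are at most $C\eps^{-C}$ of them.
\end{enumerate}
\end{theorem}

The condition on $A_0$ in (b) says that every outcome is familiar. The patterns in (b) are produced by passing the new inputs and their errors up and down the hierarchy $O(\log(1/\eps))$ times. Neither bound involves the widths or the number of old items.

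\section{Discussion}
\label{sec:discussion}

\subsection{Relation to prior and recent work}

The problem and the novelty types come from \citet{bindra2026}. With one mode and no replay, the invariant of \cref{thm:necessary}a reproduces their exact type-B endpoint. \Cref{thm:necessary}c shows that spanning the touched modes, as in their partial-replay theorem, is necessary for exact retention. Their expansion for weak multi-mode items contains a Cauchy-like matrix, and this suggested to us that much less might suffice for approximate retention. \citet{hidekel2026} find that forgetting has low rank in the tangent-kernel regime. Here the kernel changes during learning, and that change is the source of the forgetting.

The idea of generating replay by inverting the network is not new \citep{yin2020}. \citet{ji2020} condition the generated samples on the current batch and report that they can outperform equally many stored images. Self-generated replay is also effective in language models \citep{marek2026}. Our results give a setting in which such an advantage is provable and the optimal number of samples is known. Other analyses of rehearsal bound the risk of minimisers or study specific feature-learning models \citep{peng2023,ding2026}. Memory lower bounds \citep{knoblauch2020,chen2022} do not conflict with ours, because the network itself holds the old map and we count only the patterns presented to it.

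The proofs use several established tools. The conservation of balance and the end-to-end flow are due to \citet{arora2018} and \citet{du2018}, and the resolvent formula for the associated metric is due to \citet{bah2022}. We use Zolotarev's bound in the form given by \citet{beckermann2017}. The rational Gauss rule is the classical way to approximate Markov functions \citep{gonchar1978}. Echo spans are rational Krylov spaces, which are known to capture low-rank updates of matrix functions \citep{beckermann2021}. Our contribution is the reduction of replay to this approximation problem in both directions, including the control of the learning dynamics.

\subsection{Implications and testable hypotheses}

The theorems suggest two hypotheses for nonlinear learners.
\begin{enumerate}[leftmargin=2.5em,itemsep=1pt]
\item[H1] \textbf{Efficient replay need not resemble experience.} Inferred causes of the new outcome, at several prior precisions, should protect old knowledge better than the same number of stored items (\cref{cor:stored,thm:gradual}).
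\item[H2] \textbf{Spectral range sets the cost.} The number of well-chosen patterns needed should track the logarithm of the range of learned mode strengths rather than the number of memories (\cref{thm:complexity}).
\end{enumerate}

\subsection{Limitations}

\paragraph{Analytical assumptions}
The results concern linear networks, gradient flow and familiar outcomes. The lower bounds need exact balance and a common learning rate. A learner that can freeze its upper levels needs no replay for type-B items \citep{bindra2026}. \Cref{cor:stored} assumes isotropic old inputs, and structured memories may be more useful.

\paragraph{Quantitative scope}
The constant $1/\pi^2$ is asymptotic and worst-case, and it is attained by the gradual protocol. We do not know whether the factor four in \cref{thm:fixed}a, or the polynomial rate in \cref{thm:fixed}b, can be improved. The exponent $c$ has not been optimised, and the constant $C$ produced by the proof of \cref{thm:fixed} is not polynomial in $\kappa$. We report no simulations.

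\subsection{Conclusion}

In a balanced linear hierarchy, one explicit matrix determines which replay sets are safe. Exact retention generically requires as many patterns as there are learned modes. Retention to tolerance $\eps$ requires only logarithmically many, and the network can generate an asymptotically optimal set from the outcome it is about to learn.

\clearpage
\appendix
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}

\begin{center}
{\LARGE\textbf{Supplementary Information}}
\end{center}

\section{Proofs of the main results}

\subsection{Lemmas}

The first three lemmas are standard.

\begin{lemma}[Balanced dynamics]\label{lem:balanced}
Assume A0--A1. Along every protocol the weights stay balanced, $A$ has rank at most $k$, $W_1\T W_1=(A\T A)^{1/L}$, and
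\[
\dot A=-\cK_AG,\qquad\cK_AG:=\sum_{l=1}^L(AA\T)^{\frac{L-l}L}\,G\,(A\T A)^{\frac{l-1}L}.
\]
\end{lemma}
\begin{proof}
By \cref{eq:flow}, $W_{l+1}\T\dot W_{l+1}=\dot W_lW_l\T$. Hence $W_{l+1}\T W_{l+1}-W_lW_l\T$ is constant. Repeated use of balance gives $W_{j:1}\T W_{j:1}=(W_1\T W_1)^j$ and $W_{L:l+1}W_{L:l+1}\T=(W_LW_L\T)^{L-l}$. Both formulas follow.

Let $\Pi$ project onto the orthogonal complement of the initial range of $W_1$. This range has dimension $k$. The pair $(\Pi W_1,W_2\Pi)$ solves a homogeneous linear equation along the trajectory and starts at zero. It therefore stays zero, which bounds the rank.
\end{proof}

\paragraph{Reduced coordinates}
Under A1 the initial weights are $W_l=R_{l+1}S^{1/L}R_l\T$, where the $R_l$ have orthonormal columns, $R_1=V$ and $R_{L+1}=U$ \citep{arora2018}. If the patterns lie in $\spn V$, gradient flow on \cref{eq:gradual} or \cref{eq:fixed} preserves the form $W_1=R_2\hat W_1[V,X]\T$ and $W_l=R_{l+1}\hat W_lR_l\T$ for $l\ge2$. In the upper bounds under A1--A2 we may thus take
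\[
W_1(0)=[S^{1/L},0],\qquad W_l(0)=S^{1/L}\ \ (l\ge2),\qquad X=[0,I_r]\T,\qquad A_*=[S,Y].
\]
We then extend $Q$ by zero on the last $r$ coordinates, pad $Z_\theta$ with zero rows where needed, and put $P:=I-Q$.

\begin{lemma}[Functions of singular values]\label{lem:lipschitz}
Let $A$ and $\tilde A$ have the same size. Let $\varphi$ be even and $b$-Lipschitz on a set containing $0$ and the singular values of both matrices with both signs. Then
\[
\norm{\varphi((A\T A)^{1/2})-\varphi((\tilde A\T\tilde A)^{1/2})}_F\le\sqrt2\,b\,\norm{A-\tilde A}_F .
\]
\end{lemma}
\begin{proof}
Let $H=\begin{psmallmatrix}0&A\\A\T&0\end{psmallmatrix}$, and define $\tilde H$ likewise. For eigenpairs $(x,v)$ of $H$ and $(\tilde x,\tilde v)$ of $\tilde H$,
\[
v\T(\varphi(H)-\varphi(\tilde H))\tilde v=(\varphi(x)-\varphi(\tilde x))\,v\T\tilde v,\qquad v\T(H-\tilde H)\tilde v=(x-\tilde x)\,v\T\tilde v .
\]
Summing squares over two eigenbases gives $\norm{\varphi(H)-\varphi(\tilde H)}_F\le b\norm{H-\tilde H}_F$. Now take the lower diagonal block.
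\end{proof}

\begin{lemma}[Zolotarev function]\label{lem:zolotarev}
Let $0<a<b$, $n\ge1$ and $\zeta:=2\exp\!\big(-\pi^2n/(2\log(16b/a))\big)$. There is a real rational function
\[
B(u)=\mathrm{const}\cdot\prod_{j=1}^n\frac{u-u_j}{u+\vartheta_j},
\]
with $u_j>0$ and distinct $\vartheta_j>0$, such that $|B|\le\zeta$ on $[a,b]$, $|B|\ge1/\zeta$ on $(-\infty,0]$, and $|B|=1$ on the circle with diameter $[a/2,2b]$.
\end{lemma}
\begin{proof}
For $0<\alpha<1$, Zolotarev's extremal function for $[\alpha,1]$ and $[-1,-\alpha]$ has distinct zeros $w_1,\dots,w_n\in(\alpha,1)$ and satisfies
\[
\max_{w\in[\alpha,1]}\prod_j\Big|\frac{w-w_j}{w+w_j}\Big|\le2\exp\Big(-\frac{\pi^2n}{2\log(4/\alpha)}\Big);
\]
see \citet[Section 3]{beckermann2017}. Take $\alpha=a/(4b)$ and substitute $w(u)=(u-a/2)/(2b-u)$ into the product. This map sends $[a,b]$ into $[\alpha,1]$, the half-line $(-\infty,0]$ onto $(-1,-\alpha]$, and the circle onto the extended imaginary axis. Replacing $w$ by $-w$ inverts the product. The three claims follow.
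\end{proof}

For a positive measure $\nu$ on $(0,\infty)$, define
\[
p_\nu(u,u'):=\int\frac{\theta\,d\nu(\theta)}{(u+\theta)(u'+\theta)} .
\]
This is the divided difference of $u\mapsto\int u\,(u+\theta)^{-1}d\nu$. In particular, $p_\omega$ is the divided difference of $u^{1/L}$. Call $\nu$ \emph{$\eta$-accurate} if $|p_\nu/p_\omega-1|\le\eta$ for all $u\in[\frac14,4\kappa^2]$ and $u'\in\{0\}\cup[\frac14,4\kappa^2]$.

\begin{lemma}[Quadrature]\label{lem:quadrature}
For every integer $n\ge\log(120\kappa)$ there is an $\eta$-accurate measure supported on $n$ nodes $\theta_j>0$, with
\[
\eta\le150\,L\log(120\kappa)\,\exp\!\big(-\pi^2n/\log(120\kappa)\big).
\]
\end{lemma}
\begin{proof}
Take $B$ from \cref{lem:zolotarev} with $[a,b]=[1/(4e),4e\kappa^2]$. Put $\ell:=\log(16e\kappa)$ and $x:=\pi^2n/\ell\ge\pi^2$. Then $\zeta^4=16e^{-x}\le\frac12$.

Let $q(\theta):=\prod_j(\theta+u_j)$. The measure $d\omega/q^2$ has finite moments up to order $2n-1$, so it has an $n$-point Gauss rule with positive nodes and weights. Multiplying the weights by $q(\theta_j)^2$ gives a measure $\nu$ that agrees with $\omega$ on every function $f/q^2$ with $f$ a polynomial of degree at most $2n-1$.

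\emph{Values.} Let $g_\nu(u):=\int(u+\theta)^{-1}d\nu$. For $u\in[a,b]$, the function
\[
\theta\mapsto\frac{1-B(u)^2/B(-\theta)^2}{u+\theta}
\]
has this form, because its numerator vanishes at $\theta=-u$. Also $0\le B(u)^2/B(-\theta)^2\le\zeta^4$ for $\theta>0$. Hence $(1-\zeta^4)g_\omega\le g_\nu\le g_\omega/(1-\zeta^4)$, and $|g_\nu/g_\omega-1|\le32e^{-x}$ on $[a,b]$. Since $p_\nu(u,0)=g_\nu(u)$, this covers $u'=0$.

\emph{Derivatives.} Fix $u\in[\frac14,4\kappa^2]$ and let $\chi(z):=g_\nu(ue^z)/g_\omega(ue^z)-1$. For complex $|z|\le1$ we have $|ue^z+\theta|\ge e^{-1}\cos(1)(u+\theta)$ and $|g_\omega(ue^z)|\ge g_\omega(u)/e$. Thus $|\chi|\le1+2e^2/\cos1<32$ on the unit disc, while $|\chi|\le32e^{-x}$ on $[-1,1]$.

In either half-disc, the harmonic measure of the arc at $z$ is $\frac2\pi|\arg\frac{1+z}{1-z}|\le4|z|/\pi$. The maximum principle for $\log|\chi|$ gives $|\chi(z)|\le32\exp(-x(1-4|z|/\pi))$. Cauchy's estimate on $|z|=1/x$ then gives $|\chi'(0)|\le115xe^{-x}$. Therefore
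\[
\Big|\frac{(ug_\nu)'}{(u^{1/L})'}-1\Big|=|\chi(0)+L\chi'(0)|\le150Lxe^{-x}.
\]
Integrating between $u$ and $u'$ gives the same bound for the divided differences. Finally, $x\le(\ell+1)e^{x/(\ell+1)}$ implies $xe^{-x}\le(\ell+1)e^{-\pi^2n/(\ell+1)}$, and $\ell+1\le\log(120\kappa)$.
\end{proof}

\subsection{Stored memories}

\begin{proof}[Proof of \cref{cor:stored}]
Assume $Y\neq0$, since otherwise there is nothing to prove. Choose a unit vector $w$ with $\norm{Yw}=\norm{Y}$, and put $y=Yw$ and $\phi=w\T\Phi_\theta w$. Then $y\T Z_\theta w\ge\phi\ge\norm{y}^2/(\kappa^2+\theta)$, and the last quantity is at most $1$. By Cauchy--Schwarz and the monotonicity of $\phi^2/(1+\phi)$,
\[
y\T\Gamma y\ge\int\frac{\phi^2}{1+\phi}\,d\omega\ge\frac{\norm{y}^4}2\int\frac{d\omega}{(\kappa^2+\theta)^2}=\frac{\norm{y}^4}2\Big(1-\frac1L\Big)\kappa^{2/L-4}.
\]
This gives the bound on $\gamma_1$.

In the span of the top $j+1$ eigenvectors of $\Gamma$, choose a unit vector $v$ such that $Vv$ is orthogonal to the fixed patterns. Then $\Gamma\succeq\gamma_{j+1}vv\T$, so $\delta(\cR)\ge\gamma_{j+1}\norm{Qv}^2$. After the fixed patterns are projected out in $\R^k$, a given set of $m$ old inputs spans a uniformly random $m$-dimensional subspace of a space of dimension $d\ge k-j$. With independent chi-squared variables,
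\[
\Pr\big(\norm{Qv}^2\le\tfrac12\big)=\Pr(\chi_m^2\ge\chi_{d-m}^2)\le\mathbb E\,e^{(\chi_m^2-\chi_{d-m}^2)/4}=3^{m/2}(2/3)^{d/2}.
\]
A union bound over at most $(eN_o/m)^m$ sets gives a failure probability of at most $(5N_o/m)^me^{-d/5}\le e^{-(k-j)/10}$. \Cref{thm:necessary}b completes the proof.
\end{proof}

\subsection{Gradual learning}

We use reduced coordinates and the time $\tau=t/T$, with primes denoting $d/d\tau$. Put $A_\tau:=[S,\tau Y]$ and $E:=A-A_\tau$. In this subsection, $\lesssim$ hides a factor $(Lr\kappa)^{O(1)}$ with an absolute exponent, and each $\Lambda_i$ is a factor of that kind.

\begin{proposition}[Tracking]\label{prop:tracking}
Let $\nu$ be $\eta$-accurate, and define
\[
\delta_\nu:=\Big\lVert\int QZ_\theta Z_\theta\T Q\,d\nu\Big\rVert,\qquad\sigma:=\eta+\sqrt{\delta_\nu}+1/T .
\]
There is $\Lambda_1\ge1$ such that, if $\Lambda_1\sigma\le1$, the gradual protocol has $\norm{E}_F\le\Lambda_1\sigma$ for all $\tau\in[0,1]$.
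\end{proposition}

\begin{proof}
\emph{Step 1: the metric.} Suppose all $k$ singular values of $A\in\R^{k\times(k+r)}$ lie in $[\frac12,2\kappa]$. In the singular bases of $A$, the operator $\cK_A$ is diagonal with entries
\[
\sum_{l=1}^Lu^{(L-l)/L}\,u'^{\,(l-1)/L}=\frac1{p_\omega(u,u')}\in\big[\tfrac14,\,4L\kappa^2\big],
\]
where $u$ and $u'$ are eigenvalues of $AA\T$ and $A\T A$. By \cref{lem:lipschitz}, $\cK_A$ and $\cK_A^{-1}$ are Lipschitz in $A$ on this set, with constants $\lesssim1$.

Write $M:=AA\T+\theta$ and $N:=A\T A+\theta$, and let $M_\tau$, $N_\tau$ be the same matrices for $A_\tau$. Define
\[
\ip{H}{\tilde H}_{A,\nu}:=\int\theta\,\tr\big(H\T M^{-1}\tilde HN^{-1}\big)\,d\nu .
\]
This form is diagonal in the same bases, with entries $p_\nu(u,u')$. For $\nu=\omega$ it therefore equals $\tr(H\T\cK_A^{-1}\tilde H)$, as in \citet[Proposition 10]{bah2022}. In that case we write $\ip{H}{\tilde H}_A$, with norm $|H|_A$. Accuracy of $\nu$ gives
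\begin{equation}\label{eq:accurate}
\big|\ip{H}{\tilde H}_{A,\nu}-\ip{H}{\tilde H}_A\big|\le\eta\,|H|_A\,|\tilde H|_A .
\end{equation}

The singular values of $A_\tau$ lie in $[1,\sqrt2\kappa]$. We can thus choose $\Lambda_0\ge2$ so that $\norm{E}_F\le1/\Lambda_0$ has three consequences: the singular values of $A$ lie in $[\frac12,2\kappa]$; $\frac14M_\tau\preceq M\preceq4M_\tau$ for every $\theta$; and the norms $|\cdot|_A$ and $|\cdot|_{A_\tau}$ agree within a factor $2$. We work on the maximal initial interval in $[0,1]$ on which $\norm{E}_F\le1/\Lambda_0$. Note that $\eta\le1$.

\emph{Step 2: the presented directions.} Let $\Psi:=EP$, which is the gradient of \cref{eq:gradual} with respect to $A$. Then
\[
A'=-T\cK_A\Psi,\qquad\Psi'=-T\mathcal B\Psi-YX\T,\qquad\Psi(0)=0 ,
\]
where $\mathcal BH:=(\cK_AH)P$. On matrices with $H=HP$, the operator $\mathcal B$ is self-adjoint and at least $\frac14$. Hence $\norm{\Psi}_F\le4\norm{Y}_F/T$. It follows that $\norm{A'}_F\lesssim1$ and $\norm{\mathcal B'}\lesssim1$. Differentiating gives $\Psi''=-T\mathcal B\Psi'-T\mathcal B'\Psi$, whose last term has norm $\lesssim1$. So $\norm{\Psi'}_F\lesssim e^{-T\tau/4}+1/T$, and
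\begin{equation}\label{eq:psi}
\sup_\tau\norm{\Psi}_F+\int\norm{\Psi'}_F\,d\tau\lesssim1/T .
\end{equation}

\emph{Step 3: the other directions.} Let $v:=E'Q$, so that $A'=YX\T+\Psi'+v$. Since $QP=0$, we have $\ip{v}{A'}_A=-T\tr(v\T\Psi)=0$. With \cref{eq:accurate}, this gives
\begin{equation}\label{eq:galerkin}
|v|_A^2\le\big|\ip{YX\T}{v}_{A,\nu}\big|+\big(\eta\,|YX\T|_A+|\Psi'|_A\big)|v|_A .
\end{equation}
The first term on the right is the absolute value of $\int\tr(Y\T M^{-1}v\,\theta N^{-1}X)\,d\nu$.

Set $\Xi:=\theta N_\tau^{-1}X=X-\tau A_\tau\T M_\tau^{-1}Y$. Then $\norm{\Xi}\le1$. Since $M_\tau^{-1}Y=(S^2+\theta)^{-1}Y(I+\tau^2\Phi_\theta)^{-1}$,
\[
Q\Xi=-\tau QZ_\theta(I+\tau^2\Phi_\theta)^{-1}.
\]
Consequently $\int\norm{HQ\Xi}_F^2\,d\nu\le\delta_\nu\norm{H}_F^2$ for every fixed matrix $H$.

We have $N-N_\tau=A\T E+E\T A_\tau$ and $A_\tau N_\tau^{-1}X=\tau M_\tau^{-1}Y$. The resolvent identity therefore gives
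\begin{equation}\label{eq:split}
v\,\theta N^{-1}X=vQ\Xi-vN^{-1}A\T(\Psi\Xi+EQ\Xi)-\theta\,vN^{-1}E\T M_\tau^{-1}\tau Y .
\end{equation}
For the first two terms, use $\norm{N^{-1}A\T}\le2$, $\norm{E}_F\le1$, $\norm{M^{-1}Y}_F\lesssim(1+\theta)^{-1}$ and $\int(1+\theta)^{-1}d\nu=p_\nu(1,0)\le2$. By Cauchy--Schwarz, their contribution to the integral is $\lesssim(\sqrt{\delta_\nu}+\norm{\Psi}_F)\,|v|_A$.

The last term of \cref{eq:split} will enter Gr\"onwall's inequality, so we keep its constant explicit. Its contribution to the integrand is at most
\[
\theta\,\norm{M^{-1/2}Y}\;\norm{\tau M_\tau^{-1/2}Y}\;\norm{M^{-1/2}vN^{-1/2}}_F\;\norm{M_\tau^{-1/2}EN^{-1/2}}_F .
\]
Because $M_\tau\succeq I+\tau^2YY\T$, the first norm is at most $2\min\{\kappa,1/\tau\}$ and the second is at most $1$. The fourth is at most $2\norm{M^{-1/2}EN^{-1/2}}_F$. By Cauchy--Schwarz and \cref{eq:accurate}, the integral is at most $8\min\{\kappa,1/\tau\}\,|v|_A|E|_A$.

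Insert these bounds into \cref{eq:galerkin} and use $E=EQ+\Psi$. We obtain
\begin{equation}\label{eq:velocity}
|v|_A\le8\min\{\kappa,1/\tau\}\,|EQ|_A+f(\tau),\qquad 0\le f\lesssim\eta+\sqrt{\delta_\nu}+\norm{\Psi}_F+\norm{\Psi'}_F .
\end{equation}
By \cref{eq:psi}, $\int f\,d\tau\lesssim\sigma$.

\emph{Step 4: amplification.} Fix $H$ with $HX=0$. For $b\ge1$, let $\Delta:=I+(b-1)XX\T$, so that $A_{b\tau}=A_\tau\Delta$. Then
\[
M_{b\tau}\succeq M_\tau,\qquad N_{b\tau}\succeq b^{-2}\Delta N_\tau\Delta,\qquad H\Delta^{-1}=H .
\]
The integral formula gives $|H|_{A_{b\tau}}\le b\,|H|_{A_\tau}$. Together with the Lipschitz bound of Step 1, this shows that $|H|_{A_\tau}$ grows at relative rate at most $\min\{\Lambda_2,1/\tau\}$, for some $\Lambda_2\ge\kappa$.

Let $\rho(\tau):=|EQ|_{A_\tau}$. It is locally Lipschitz and $\rho(0)=0$. By \cref{eq:velocity} and the comparison of norms, for almost every $\tau$,
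\[
\rho'\le\min\{\Lambda_2,1/\tau\}\,\rho+|v|_{A_\tau}\le33\min\{\Lambda_2,1/\tau\}\,\rho+2f .
\]
Since $\int_0^1\min\{\Lambda_2,1/\tau\}\,d\tau=1+\log\Lambda_2$, Gr\"onwall's inequality gives $\rho\le2(e\Lambda_2)^{33}\int f\,d\tau\lesssim\sigma$. With \cref{eq:psi}, $\norm{E}_F\le\Lambda_3\sigma$ for some $\Lambda_3\ge1$.

Take $\Lambda_1:=2\Lambda_0\Lambda_3$. If $\Lambda_1\sigma\le1$, then $\norm{E}_F\le1/(2\Lambda_0)$ on the maximal interval. That interval is therefore all of $[0,1]$.
\end{proof}

\begin{proof}[Proof of \cref{thm:gradual}]
For (a), take $\nu=\omega$. Then $\eta=0$, and $\Phi_\theta\preceq\kappa^2I$ gives $\delta_\omega\le(1+\kappa^2)\,\delta(\cR)$. For (b), take $\nu$ from \cref{lem:quadrature}, which applies once $\log\Lambda\ge\pi^2$. Then $QZ_{\theta_j}=0$ at every node, so $\delta_\nu=0$, and $\eta\le150L\log(120\kappa)\,\eps/\Lambda$. In both cases $\sigma\lesssim\eps/\Lambda$, with a hidden exponent that does not depend on $c$. For a large enough absolute constant $c$ we have $\Lambda_1\sigma\le\eps$, and \cref{prop:tracking} applies.
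\end{proof}

\subsection{Replay complexity and streams}

\begin{proof}[Proof of \cref{thm:complexity}]
The upper bound is \cref{thm:gradual}b. For the lower bound, let $n$ be the value of the floor. We may assume $n\ge1$, which implies $3\eps<1$.

First let $r=1$. Put $h:=2\log\kappa/n$, and take $k=n$ modes with
\[
s_j^2=e^{jh},\qquad Y_j=s_j/\sqrt n,\qquad j=0,\dots,n-1 .
\]
These satisfy A1--A2, and $\Phi_\theta\le1$. Let $\psi(t):=e^{t/(2L)}/(1+e^t)$. For $w\in\R^n$, put $\tilde w_j:=e^{jh/(2L)}w_j$. The substitution $\theta=e^t$ gives
\[
w\T\Gamma w\ge\frac1{2n}\int\Big(\sum_j\frac{w_js_j^2}{s_j^2+\theta}\Big)^2d\omega=\frac{\sin(\pi/L)}{2\pi n}\int_\R\Big(\sum_j\tilde w_j\psi(t-jh)\Big)^2dt .
\]
The Fourier transform of $\psi$ is $\hat\psi(x)=\pi/\sin(\pi/(2L)-\mathrm i\pi x)$, so $|\hat\psi(x)|\ge\pi e^{-\pi|x|}$. Apply Plancherel's theorem and keep only $|x|\le\pi/h$, where the functions $e^{\mathrm ijhx}$ are orthogonal. The last integral is then at least $(\pi^2/h)\,e^{-2\pi^2/h}\norm{\tilde w}^2$. Since $\norm{\tilde w}\ge\norm{w}$ and $\sin(\pi/L)\ge2/L$,
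\[
\lambda_{\min}(\Gamma)\ge\frac{\pi}{2L\log\kappa}\,e^{-\pi^2n/\log\kappa}\ge\frac{3\pi}2\,\eps .
\]

For general $r$, take the direct sum of $r$ copies. Then $k=rn$, and $\Gamma$ is block diagonal with the same smallest eigenvalue. With fewer than $rn$ patterns we have $Q\ne0$, so $\delta(\cR)>3\eps$. By \cref{thm:necessary}b, the error stays above $\eps$ by a fixed margin. The asymptotic formula follows by comparing the two bounds.
\end{proof}

\begin{proof}[Proof of \cref{cor:stream}]
Write the items as $(x_i,y_i)$. Suppose that before item $i$ the network is balanced, its map has range in $\spn U$ and vanishes on $x_i,\dots,x_r$, and the map is within $(i-1)\eps/r$ of $A_0+\sum_{j<i}y_jx_j\T$. Its $k$ nonzero singular values then lie in $[\frac12,2\kappa]$, and item $i$ is of type B for it.

Multiplying the weights by $2^{1/L}$ and the targets by $2$ only changes the units of output and time. It places the problem under A1--A2 with $4\kappa$ in place of $\kappa$ and a single item. By \cref{thm:gradual}b with tolerance $\eps/r$, the map changes by $y_ix_i\T$ up to an error of at most $\eps/r$. The echoes lie in the current row space, which is orthogonal to the later inputs. So the induction hypothesis holds before item $i+1$.
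\end{proof}

\subsection{Fixed objectives}
\label{sec:proof-fixed}

We work under the hypotheses on the weights and items in \cref{thm:fixed}b, which include case (a) in reduced coordinates. The patterns are orthogonal to $X$. Let $P$ project onto the span of $X$ and the patterns, and let $Q:=I-P$. Positive constants $C$ and $c_i$ depend only on $L,r,\kappa,\lambda$, and $C$ may change from line to line. A superscript $0$ marks initial values, and $\Sym$ denotes the symmetric part. Put
\[
K_l:=W_{L:l+1}W_{L:l+1}\T,\qquad H_l:=W_{l-1:1}\T W_{l-1:1}.
\]
We show that under full replay the errors remain bounded in a weighted norm. Input directions that carry a large weight can then be left out of the replay set.

\begin{proposition}[Weighted comparison with full replay]\label{prop:weighted}
There are $\varsigma>0$ and $C$ with the following property. Let $\Omega_0,\dots,\Omega_L$ be positive definite matrices on the layers, with $\Omega_0X=X$, such that for every $l$:
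\begin{enumerate}[leftmargin=2.2em,itemsep=1pt]
\item[(i)] $\Omega_lW_l^0\Omega_{l-1}^{-1}$, $\Omega_{l-1}(W_l^0)\T\Omega_l^{-1}$ and $\Omega_LY$ have norm at most $2\kappa$;
\item[(ii)] $\Sym(\Omega_LK_l^0\Omega_L^{-1})\succeq-\varsigma I$, $\Sym(\Omega_0H_l^0\Omega_0^{-1})\succeq-\varsigma I$, and $\Sym(\Omega_LK_1^0\Omega_L^{-1})\succeq I/(2\kappa^2)$.
\end{enumerate}
If $C\norm{\Omega_0^{-1}Q}\le1$, then gradient flow on $J$ converges, and its limit has $\err\le C\norm{\Omega_0^{-1}Q}$.
\end{proposition}

\begin{proof}
Let $D:=XX\T+\sqrt\lambda\,(I-XX\T)$ and $\cE:=(A-A_*)D$. The matrix $D\succeq I$ commutes with $P$ and $\Omega_0$. We have $J=\frac12\norm{\cE P}_F^2$, and the full-replay objective is $\bar J:=\frac12\norm{\cE}_F^2$. Steps 1 and 2 concern gradient flow on $\bar J$, for which
\begin{equation}\label{eq:full}
\dot W_l=-W_{L:l+1}\T\,\cE D\,W_{l-1:1}\T,\qquad\dot\cE=-\sum_lK_l\,\cE\,DH_lD .
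\end{equation}

\emph{Step 1: convergence under full replay.} Since $\bar J$ decreases, $\norm{(A-A_0)(I-XX\T)}\le\norm{Y}_F/\sqrt\lambda\le\frac14$. Hence $AA\T\succeq\frac12I$. Also $\norm{A}\le C$.

Let $w:=\max\{1,\max_l\norm{W_l}\}$. The matrices $W_lW_l\T-W_{l+1}\T W_{l+1}$ are constant and have norm at most $\kappa^2$. Thus $\norm{W_L}^2\ge w^2-C$, and repeated substitution gives $\norm{AA\T-(W_LW_L\T)^L}\le Cw^{2L-2}$. It follows that $w\le C$. This is the argument of \citet[Theorem 5]{bah2022} in the operator norm.

Therefore $K_1\succeq AA\T/\norm{W_1}^2\succeq2c_0I$ for some $c_0$. As $H_1=I$, \cref{eq:full} gives $\norm{\cE}_F\le Ce^{-2c_0t}$. In particular $A\to A_*$.

\emph{Step 2: weighted bounds.} With $\Delta_l:=W_l-W_l^0$, define
\[
\alpha:=\sum_l\big(\norm{\Omega_l\Delta_l}_F+\norm{\Delta_l\Omega_{l-1}}_F\big),\qquad\beta:=\norm{\Omega_L\cE}_F+\norm{\cE\Omega_0}_F .
\]
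Let $\Pi$ be a product of at most $2L$ weight matrices or their transposes, mapping layer $i$ to layer $j$. By (i), $\norm{\Omega_j\Pi^0\Omega_i^{-1}}\le C$. Expand $\Pi-\Pi^0$ telescopically, with initial factors to the left of each difference and current factors to its right. This gives
\begin{equation}\label{eq:product}
\norm{\Omega_j(\Pi-\Pi^0)}_F\le C\alpha .
\end{equation}
Applying these two bounds to the first equation of \cref{eq:full} and to its transpose yields, almost everywhere,
\[
\dot\alpha\le C\beta+C\alpha\norm{\cE}_F .
\]
By \cref{eq:product}, up to terms of Frobenius norm at most $C\alpha\norm{\cE}_F$,
\begin{align*}
\tfrac{d}{dt}(\Omega_L\cE)&=-\sum_l(\Omega_LK_l^0\Omega_L^{-1})\,(\Omega_L\cE)\,DH_lD,\\
\tfrac{d}{dt}(\cE\Omega_0)&=-\sum_lK_l\,(\cE\Omega_0)\,D(\Omega_0^{-1}H_l^0\Omega_0)D .
\end{align*}
In each summand, one outer factor is bounded and positive semidefinite, and the symmetric part of the other is controlled by (ii). Take inner products with $\Omega_L\cE$ and $\cE\Omega_0$, respectively. The terms $l=1$ give decay at rates at least $1/(2\kappa^2)$ and $2c_0$. The other terms give growth at rate at most $C\varsigma$. For small enough $\varsigma$,
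\[
\dot\beta\le-c_1\beta+C\alpha\norm{\cE}_F .
\]
For a large constant $c_2$, the function $z:=\alpha+c_2\beta$ therefore satisfies $\dot z\le-\beta+C\norm{\cE}_F\,z$. We have $z(0)\le C$ by (i) and $\Omega_0X=X$, and $\int_0^\infty\norm{\cE}_F\,dt\le C$. Hence $z\le C$ and $\int_0^\infty\beta\,dt\le C$. Consequently
\begin{equation}\label{eq:missing}
\int_0^\infty\norm{\cE Q}_F\,dt\le C\norm{\Omega_0^{-1}Q}.
\end{equation}

\emph{Step 3: partial replay.} Now write $\bar W$ and $\bar\cE$ for the full-replay flow, and $W$ and $\cE$ for the flow on $J$. Let $d$ be the Euclidean distance between $W$ and $\bar W$. While $d\le c_3$, for a small $c_3$, the weights $W$ are bounded and $K_1\succeq c_0I$. As in Step 1, $\norm{\cE P}_F\le Ce^{-c_0t}$.

By Taylor's formula, the derivative of $\cE P$ in the direction $W-\bar W$, at either $W$ or $\bar W$, equals $(\cE-\bar\cE)P$ up to an error of norm at most $Cd^2$. Hence
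\[
\ip{\nabla J(W)-\nabla J(\bar W)}{W-\bar W}\ge\norm{(\cE-\bar\cE)P}_F^2-Ce^{-c_0t}d^2 .
\]
Moreover $\norm{\nabla\bar J(\bar W)-\nabla J(\bar W)}\le C\norm{\bar\cE Q}_F$. Thus $\dot d\le Ce^{-c_0t}d+C\norm{\bar\cE Q}_F$, and \cref{eq:missing} gives $d\le C\norm{\Omega_0^{-1}Q}$.

With the constant in the statement large enough, this bound is below $c_3$, so it holds for all time. The velocity of $W$ decays exponentially, so $W$ converges. Its map stays within $Cd$ of the full-replay map in Frobenius norm, and that map tends to $A_*$.
\end{proof}

\begin{proof}[Proof of \cref{thm:fixed}]
(a) Take $B$ from \cref{lem:zolotarev} with $[a,b]=[1,\kappa^2]$, so that $\zeta=2\exp(-\pi^2n/(4\log(4\kappa)))$. Use the echoes at the precisions $\vartheta_1,\dots,\vartheta_n$. Let $\mathcal C$ be the circle with diameter $[\frac12,2\kappa^2]$, with centre $u_0$ and radius $\varrho$. Define
\[
\Upsilon:=(S^2-u_0)/\varrho,\qquad\Sigma:=\zeta^2I+\sum_{j\ge0}\Upsilon^jSYY\T S\Upsilon^j,\qquad\Omega:=\Sigma^{-1/2}.
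\]
The series converges because $\norm{\Upsilon}<1$. Set $\Omega_l=\Omega$ for $l\ge1$ and $\Omega_0=\Omega\oplus I_r$.

Since $\Upsilon\Sigma\Upsilon\preceq\Sigma$, the matrix $\Omega\Upsilon\Omega^{-1}$ is a contraction. By the dilation theorem of \citet{sznagy1953}, its powers are compressions of the powers of a unitary operator. So every real function $\varphi$ that is analytic near the closed disc bounded by $\mathcal C$ satisfies
\[
\norm{\Omega\varphi(S^2)\Omega^{-1}}\le\max_{\mathcal C}|\varphi|,\qquad\Sym\big(\Omega\varphi(S^2)\Omega^{-1}\big)\succeq\big(\min_{\mathcal C}\operatorname{Re}\varphi\big)I .
\]
Taking $\varphi=u^{1/(2L)}$ and $\varphi=u^{-1/2}$, and using $\norm{\Omega SY}\le1$, gives (i). For $0\le p\le1$ and $u\in\mathcal C$ we have $\operatorname{Re}u^p\ge(\operatorname{Re}u)^p\ge\frac12$. This gives (ii), because $K_l^0=S^{2(L-l)/L}$, $H_1^0=I$, and $H_l^0=S^{2(l-1)/L}\oplus0$ for $l\ge2$.

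It remains to bound $\norm{\Omega_0^{-1}Q}^2=\norm{Q\Sigma Q}$. Extend $Z_\theta$ to complex $\theta$. By Parseval's identity, $\Sigma-\zeta^2I$ is the average of $\varrho^2Z_{-u}Z_{-u}^*$ over $u\in\mathcal C$. For such $u$, the function
\[
x\mapsto\frac{1-B(x)/B(u)}{x-u}
\]
vanishes at infinity and has only simple poles at the points $-\vartheta_j$. It is therefore a linear combination of the functions $1/(x+\vartheta_j)$. Hence $Z_{-u}-B(S^2)Z_{-u}/B(u)$ is a linear combination of the $Z_{\vartheta_j}$, and $Q$ annihilates it. Since $|B(u)|=1$,
\[
\norm{QZ_{-u}}\le\zeta\norm{Z_{-u}}\le2\kappa^2\zeta .
\]
Thus $\norm{\Omega_0^{-1}Q}\le C\zeta$, and \cref{prop:weighted} gives the claim.

(b) Work in the direct sum of all layers. Let $\mathcal V_0$ be spanned by the columns of $X$ in layer $0$ and those of $Y$ in layer $L$. Let $\mathcal V_j$ be spanned by all vectors obtained from these in at most $j$ steps, where a step applies an initial weight matrix upwards or its transpose downwards. Then $\dim\mathcal V_n\le4r\,2^n$. As patterns, take an orthonormal basis of the part of $\mathcal V_n$ that lies in layer $0$ and is orthogonal to $X$.

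Let $\mathcal N$ act as multiplication by $0$ on $\mathcal V_0$, by $j$ on $\mathcal V_j\cap\mathcal V_{j-1}^\perp$ for $1\le j\le n$, and by $n+1$ on $\mathcal V_n^\perp$. It preserves each layer. For $\mu>0$, let $\Omega_l$ be the restriction of $e^{\mu\mathcal N}$ to layer $l$. Then
\[
\Omega_0X=X,\qquad\Omega_LY=Y,\qquad\norm{\Omega_0^{-1}Q}\le e^{-\mu(n+1)} .
\]
Each $W_l^0$ and its transpose map $\mathcal V_j$ into $\mathcal V_{j+1}$. Both are therefore block tridiagonal with respect to the eigenspaces of $\mathcal N$, and conjugation by $e^{\mu\mathcal N}$ changes each by at most $2\kappa(e^\mu-1)$ in norm. Since $K_l^0\succeq0$, $H_l^0\succeq0$ and $K_1^0\succeq I/\kappa^2$, conditions (i) and (ii) hold for a small $\mu$ that depends only on $L,r,\kappa,\lambda$.

Take $n=\lceil\mu^{-1}\log(C/\eps)\rceil$. \Cref{prop:weighted} gives $\err\le\eps$, and the number of patterns is at most $4r\,2^n\le C\eps^{-C}$.
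\end{proof}

\end{document}
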